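# The number of plane waves needed to approximate product functions and permutation-invariant bumps

Claude

*Autonomous unpublished manuscript*

**Abstract:** Uniform approximation of localized functions of $d$ variables is studied, both by Heaviside perceptron networks and by sums of plane waves with arbitrary profiles. For every product $f$ of uniformly smooth, decaying factors with values in $[0,1]$ and $f(0)=1$, the logarithm of the least number of terms giving error $\varepsilon$ is determined within a constant factor. Its order is $\log(d/\varepsilon)+\rho\sqrt{\log(1/\varepsilon)}$, where $\rho$ is a truncated Euclidean radius of the set $\{f\ge\varepsilon\}$. For a bump supported in the unit ball of an arbitrary norm, this logarithm is at least a multiple of the cotype 2 constant of the norm. For symmetric norms and symmetric unimodal bumps, that bound is sharp up to a power of $\log d$. Up to such powers, the norms admitting bumps with networks of polynomial size are exactly those that embed in $\mathcal L_{1/2}$.

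**Keywords:** Plane waves, variation with respect to half-spaces, Wiener algebra, product functions, permutation invariance, cotype, Gaussian function.

## 1 Introduction

A rate of approximation is useful in high dimension only when its constant is under control. For networks of Heaviside perceptrons, the constant in the Maurey–Jones–Barron bound is variation with respect to half-spaces [3, 4]. Kainen, Kůrková and Vogt [11] set out to describe functions of small variation, and showed that for odd $d$ the Gaussian has variation at most $2d$. Cheang and Barron [8] approximated Euclidean balls using polynomially many half-spaces. Thus perceptrons, each constant along hyperplanes, can build round localized shapes cheaply. We ask which other shapes they can build, and at what cost.

Upper bounds are known for positive definite functions [4] and, at fixed accuracy, for Lipschitz radial functions [19]. Exponential lower bounds are known for certain radial functions [9, 19, 7], for oscillating products [21], and for Lipschitz extensions of a Boolean function [20]. These results do not decide whether $\exp(-\sum x_j^4)$ needs polynomially or exponentially many units. It turns out to need $\exp(\Theta(d^{1/4}))$.

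Our first result covers all products $f(x)=\prod\varphi_j(x_j)$ of uniformly smooth, decaying factors with $0\le\varphi_j\le\varphi_j(0)=1$. The least number $n$ of units giving uniform error $\varepsilon$ satisfies
$$\log n\asymp\log\frac d\varepsilon+\rho\sqrt{\log\frac1\varepsilon},\qquad \rho^2=\max_{f(x)\ge\varepsilon}\sum_j\min(1,x_j^2).$$

Next consider Lipschitz bumps supported in the unit ball of a norm with cotype 2 constant $\kappa$. At fixed accuracy and Lipschitz constant, every such bump has $\log n\ge c\kappa$. If the norm and the bump are invariant under permutations and sign changes, and the bump is unimodal, then $\log n\le C\kappa(\log d)^{C}$. Without symmetry, the existence of a bump with a small network is characterized by embeddability of the norm in $\mathcal L_{1/2}$.

All upper bounds use Heaviside units. All lower bounds on $\mathbb R^d$ allow unrestricted weights and a different activation function in every unit.

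Several ideas are borrowed.

- Comparisons of variation with Fourier norms go back to [3, 4]; see also [24].
- Reduction to Markov's inequality follows Nisan and Szegedy [13] and Razborov [16], whose $\sqrt d$ bounds are discrete counterparts of the case of a cube.
- Theorem 3.3 is modelled on the theorem of Andoni, Krauthgamer and Razenshteyn [2] that sketchable norms embed, and its last step comes from [1]. Their theorem, combined with sampling, would bound the distortion by a power of $n$. We obtain a power of $\log n$.
- Section 4 uses the level sets of [10, 6].
- Section 5 uses differences of Lévy exponents, as in [14], and Carleman's extrapolation from an arc; compare [15].

Section 2 reduces network size to the Wiener norm. Section 3 proves lower bounds for bumps, and Section 4 the upper bound under symmetry. Section 5 treats products. Section 6 compares the Gaussian with other tensor powers, and Section 7 lists what remains open.

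## 2 Variation with respect to half-spaces and the Wiener norm

Throughout, $d\ge2$, $|x|$ is the Euclidean norm, and $\|\cdot\|_{\sup}$ is the supremum norm on $\mathbb R^d$. Positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

Let $\vartheta$ be the Heaviside function and $H_d=\{\vartheta(e\cdot x+b):e\in S^{d-1},\,b\in\mathbb R\}$. The *variation* $\|f\|_{H_d}$ is the infimum of all $V$ such that $f$ is a uniform limit of linear combinations from $H_d$ whose absolute coefficients sum to at most $V$. A *plane wave* is a function $g(e\cdot x)$ with a locally bounded Borel profile $g$.

If $g(x)=\int e^{i\xi\cdot x}d\mu(\xi)$ for a complex measure $\mu$, its *Wiener norm* $\|g\|_A$ is the total variation $\|\mu\|$. This norm is submultiplicative, dominates $\|g\|_{\sup}$, and equals $g(0)$ for continuous positive definite $g$.

We call $N(x)=\int(1-e^{i\xi\cdot x})\,d\nu(\xi)$ a *Poisson exponent* when $\nu$ is finite and positive. Then $\|e^{-tN}\|_A=1$ for $t\ge0$. Nonnegative combinations of the functions $1-\exp(-x_j^2/s^2)$ are examples.

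We compare three quantities:

- $n(f,\varepsilon)$, the least number of elements of $H_d$ with a linear combination uniformly within $\varepsilon$ of $f$;
- $w(f,\varepsilon)$, the least number of plane waves whose sum is uniformly within $\varepsilon$ of $f$;
- $a(f,\varepsilon)=\inf\{\|g\|_A:\|f-g\|_{\sup}\le\varepsilon\}$, where $g$ may be taken real.

All three are invariant under invertible linear changes of variables, and $w\le n$.

The following uniform version of the Maurey–Jones–Barron theorem goes back to [3]. It results from applying the uniform law of large numbers for half-spaces [22, Section 8.3] to the positive and negative parts of $\mu$.

**Theorem 2.1** *If $f(x)=\int\vartheta(e\cdot x+b)\,d\mu(e,b)$ for a finite signed measure $\mu$, then $\|f\|_{H_d}\le\|\mu\|$ and $n(f,\varepsilon)\le2+Cd\|\mu\|^2/\varepsilon^2$.*

The next proposition supplies such a measure. We write $\partial_r$ for the radial derivative.

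**Proposition 2.2** *A real Schwartz function $f(x)=\int F(\xi)e^{i\xi\cdot x}d\xi$ has a representation as in Theorem 2.1 with*
$$\|\mu\|\le\pi\int\Big(|\xi||F|+d^2\frac{|F|}{|\xi|}+2d|\partial_rF|+|\xi||\partial_r^2F|\Big)d\xi .$$

**Proof.** In polar coordinates, $f(x)=\int_{S^{d-1}}h_e(e\cdot x)\,de$, where
$$h_e(s)=\tfrac12\int_{\mathbb R}|t|^{d-1}F(te)e^{its}dt.$$
Put $q(t)=t|t|^{d-1}F(te)$. Two integrations by parts give $(1+s^2)|h_e'(s)|\le\frac12\int(|q|+|q''|)\,dt$. Since $h_e$ vanishes at infinity, $h_e(s)=\int h_e'(b)\vartheta(s-b)\,db$. Expand $q''$, integrate the bound over $s$ and $e$, and take real parts. □

On the whole space, large cancellations between plane waves can be removed.

**Proposition 2.3** *Let $g$ be a sum of $m$ continuous plane waves with $\limsup_{|x|\to\infty}|g(x)|\le\delta<\infty$. Then $g-g(0)$ is a sum of at most $m$ plane waves, each bounded by $2\delta$.*

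**Proof.** Merge parallel directions and write $g=\sum_{j\le m}g_j(e_j\cdot x)$. Fix $j$ and $h\in\mathbb R$. For each $k\ne j$ choose $v_k\perp e_k$ with $v_k\cdot e_j=h$. Taking differences of $g$ along all the $v_k$ leaves only $\Delta_h^{m-1}g_j$, which is therefore bounded uniformly in $h$.

By Whitney's theorem [23], a continuous function on $\mathbb R$ with uniformly bounded differences of some order is a polynomial plus a bounded function. The sum of the polynomial parts is bounded on $\mathbb R^d$, hence constant. So we may write $g=g(0)+\sum g_j(e_j\cdot x)$ with each $g_j$ bounded and $g_j(0)=0$.

Choose $0\ne v\perp e_j$ with $v\cdot e_k\neq0$ for $k\ne j$. As $T\to\infty$, the mean of $g(x+tv)-g(tv)$ over $0\le t\le T$ tends to $g_j(e_j\cdot x)$. Hence $|g_j|\le2\delta$. □

**Theorem 2.4** *Let $0<\varepsilon\le1/100$. Let $f:\mathbb R^d\to[0,1]$ be $\Lambda$-Lipschitz for the Euclidean norm, with $f(0)=1$ and $f(x)\le\varepsilon$ for $|x|\ge R$. Put $Q=d\Lambda R/\varepsilon$. Then*

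(i) $w(f,\varepsilon)\ge\max(d,1/(7\varepsilon))$;

(ii) $a(f,4\varepsilon)\le Q^C\,w(f,\varepsilon)$;

(iii) $n(f,4\varepsilon)\le Q^C\,a(f,\varepsilon)^2$.

**Proof.** Take a sum of $w=w(f,\varepsilon)$ plane waves within $\varepsilon$ of $f$, and mollify it at radius $\varepsilon/\Lambda$. The result $g$ is a sum of $w$ continuous plane waves within $2\varepsilon$ of $f$. By Proposition 2.3, its profiles may be taken bounded by $6\varepsilon$. We have $g(0)\ge1-2\varepsilon$, while $|g|\le3\varepsilon$ far from the origin. So the directions span $\mathbb R^d$ and $6\varepsilon w\ge1-5\varepsilon$. This proves (i).

Let $G$ be a standard Gaussian vector, and set
$$Sg(x)=e^{-|x|^2/2\beta^2}\,\mathbb E\,g(x+\sigma G),\qquad\beta=R/\sqrt\varepsilon,\qquad\sigma=\varepsilon/(\Lambda\sqrt d).$$
Then $1\le\beta/\sigma\le Q^2$, and $\|f-Sg\|_{\sup}\le\|f-g\|_{\sup}+2\varepsilon$ for every bounded Borel $g$.

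The operator $S$ maps a plane wave $p$ with direction $e$ and $|p|\le1$ to $u(e\cdot x)$ times a Gaussian in the orthogonal variables. Here $\|u\|_2\le C\sqrt\beta$ and $\|u'\|_2\le C\sqrt\beta/\sigma$. Cauchy–Schwarz and Plancherel give $\|u\|_A^2\le C\|u\|_2\|u'\|_2$. Hence
$$\|Sp\|_A\le C\sqrt{\beta/\sigma},\tag{2.1}$$
and (ii) follows.

For (iii), let $g=\int e^{i\eta\cdot x}d\mu(\eta)$ be real and within $\varepsilon$ of $f$. The Fourier density of $(Sg)(\beta x)$ is
$$\int e^{-\sigma^2|\eta|^2/2}\gamma(\xi-\beta\eta)\,d\mu(\eta),$$
where $\gamma$ is the density of $G$. For $F=\gamma(\cdot-\beta\eta)$, the integral in Proposition 2.2 is at most $Cd^2(1+\beta|\eta|)$. For its second term, two coordinates suffice to show $\mathbb E|G+\beta\eta|^{-1}\le C$.

Thus $Sg$ has a representing measure of norm at most $Cd^2(\beta/\sigma)\|g\|_A$. Apply Theorem 2.1. □

## 3 Lower bounds for bumps

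Call random vectors $X_t$, $0\le t\le1/2$, an *analytic family* if, for each $\xi$, the function $t\mapsto\mathbb Ee^{i\xi\cdot X_t}$ extends holomorphically to the unit disc with modulus at most 1. Affine images and independent sums of analytic families are analytic.

Our basic example depends on a positive integer $M$. The variable $\zeta_M(t)$ equals 1 with probability $1/2$. With probability $t/(4M^2)$ it *jumps* to $\pm M$, with a fair sign. Otherwise it equals 0. Its characteristic function is
$$\frac{1+e^{i\theta}}2-\frac{t\sin^2(M\theta/2)}{2M^2}.$$
For complex $|t|\le1$, the modulus is at most $|\cos(\theta/2)|+\frac12\sin^2(\theta/2)\le1$. So $\zeta_M$ is analytic.

We use the inequality of the Markov brothers [17] in the following form. If $P$ has degree at most $K$ and $k\ge1$, then
$$\max_{[0,1/2]}|P^{(k)}|\le(4eK^2/k)^k\max_{[0,1/2]}|P|.\tag{3.1}$$
For $k=1$, the factor may be replaced by $4K^2$.

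Let $K(f,\delta)$ be the least positive integer greater than $\log_2(a(f,\delta)/\delta)$.

**Proposition 3.1** *Let $f:\mathbb R^d\to[0,1]$ be continuous and let $X_t$ be analytic.*

(i) *On $[0,1/2]$, $\mathbb Ef(X_t)$ is within $2\delta$ of a real polynomial of degree at most $K(f,\delta)$.*

(ii) *If $\mathbb Ef(X_0)\ge9/10$ and $\mathbb Ef(X_t)\le(1+e^{-Bt})/2$ on $[0,1/2]$, then $B\le160K(f,1/25)^2$.*

**Proof.** Put $K=K(f,\delta)$. Choose $g=\int e^{i\xi\cdot x}d\mu$ within $\delta$ of $f$, with $\|\mu\|\le2^K\delta$. The Taylor coefficients of $\mathbb Ee^{i\xi\cdot X_t}$ have modulus at most 1, so truncation after degree $K$ has error at most $2^{-K}$ on $[0,1/2]$. Integrating against $\mu$ and taking real parts proves (i).

For (ii) we may assume $B\ge2$. The polynomial from (i), with $\delta=1/25$, is bounded by 2 on $[0,1/2]$. It satisfies
$$P(0)-P(1/B)\ge0.9-(1+e^{-1})/2-0.16>1/20.$$
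Markov's inequality gives $1/20\le8K^2/B$. □

Fix a norm $\|\cdot\|$ on $\mathbb R^d$. A *$\Lambda$-bump* is a function $f:\mathbb R^d\to[0,1]$ that is $\Lambda$-Lipschitz for this norm, has $f(0)=1$, and vanishes for $\|x\|\ge1$. Necessarily $\Lambda\ge1$.

The *cotype 2 constant* $\kappa$ is the least number such that
$$\sum\|x_j\|^2\le\kappa^2\,\mathbb E\Big\|\sum\pm x_j\Big\|^2$$
for all finite families of vectors, with independent fair signs. The *distortion* $D$ is the infimum of all $D'$ for which some linear map $T$ into a space $\mathcal L_{1/2}(\mu)$ satisfies
$$\|x\|\le\Big(\int|Tx|^{1/2}d\mu\Big)^2\le D'\|x\|.$$

By John's theorem, coordinates can be chosen so that $|x|\le\|x\|\le\sqrt d\,|x|$. Since Gaussian variables embed Euclidean space isometrically in $\mathcal L_{1/2}$, both $\kappa$ and $D$ are at most $\sqrt d$. In these coordinates, Theorem 2.4(i) and (ii) show that every $\Lambda$-bump with $\Lambda\le\sqrt d$ satisfies
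$$K:=K(f,1/25)\le C\log w(f,1/100).\tag{3.2}$$
The two lower bounds below are trivial for $\Lambda>\sqrt d$, so their proofs may use (3.2).

**Theorem 3.2** *For every norm and every $\Lambda$-bump $f$, $\ \log w(f,1/100)\ge c\kappa/\Lambda$.*

**Proof.** Take nonzero vectors $x_j$, scaled so that $\mathbb E\|\sum\pm x_j\|^2=(5\Lambda)^{-2}$. Then $\|x_j\|\le1$. Put $M_j=\lceil1/\|x_j\|\rceil$ and
$$X_t=\sum_j\big(\zeta_{M_j}(t)-\tfrac12\big)x_j,$$
with independent summands. As $X_0=\frac12\sum\pm x_j$, we have $\mathbb Ef(X_0)\ge9/10$.

No jump occurs with probability at most $e^{-Bt}$, where
$$B=\sum_j(4M_j^2)^{-1}\ge\tfrac1{16}\sum_j\|x_j\|^2.$$
If a jump occurs, condition on everything except the sign of the first one. The two equally likely values of $X_t$ are at distance at least 2, so $f$ vanishes at one of them. Hence $\mathbb Ef(X_t)\le(1+e^{-Bt})/2$.

Proposition 3.1(ii) gives $\sum\|x_j\|^2\le CK^2$. Therefore $\kappa\le C\Lambda K$. □

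The same argument, applied to all symmetric compound Poisson families at once, produces an embedding.

**Theorem 3.3** *Every $\Lambda$-bump $f$ satisfies $D\le C\Lambda\log^4w(f,1/100)$. Conversely, every norm has a $CD$-bump $f$ with $n(f,1/100)\le d^C$.*

**Proof.** Put $\omega(x)=\min(1,\Lambda\|x\|)$. Let $\nu,\nu'$ be finitely supported positive measures with
$$\int(1-\cos\xi\cdot x)\,d\nu'(x)\le\int(1-\cos\xi\cdot x)\,d\nu(x)\quad\text{for all }\xi.\tag{3.3}$$
We claim that
$$\nu'\{\|x\|\ge1\}\le1600K^2\int\omega\,d\nu.\tag{3.4}$$
If the integral on the right vanishes, then (3.3) forces $\nu'$ to be concentrated at 0. Otherwise, symmetrize both measures, restrict $\nu'$ to $\{\|x\|\ge1\}$, and scale both so that $\int\omega\,d\nu=1/10$.

Let $X_t$ be the sum of the points of a Poisson process with intensity $\nu+t\nu'$. By (3.3), this family is analytic. Since $1-f\le\omega$ and $\omega$ is subadditive, $\mathbb Ef(X_0)\ge9/10$. The sign argument in the previous proof applies with $B=\nu'(\mathbb R^d)$. So Proposition 3.1(ii) proves (3.4).

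On any finite subset of $\mathbb R^d$, the closed convex cone generated by the functions $1-\cos\xi\cdot x$ must meet the box
$$\mathbf 1_{\{\|x\|\ge1\}}\le N(x)\le1600K^2\omega(x).\tag{3.5}$$
Indeed, a separating functional, written as $\nu-\nu'$ with disjoint supports, would satisfy (3.3) and violate (3.4).

By compactness in the product topology, some real, conditionally negative definite function $N$ satisfies (3.5) on all of $\mathbb R^d$. It is bounded, and it is continuous because it is continuous at 0. The Lévy–Khintchine formula [5] gives $N(x)=\int(1-\cos\xi\cdot x)\,d\mu(\xi)$ with $\mu\ge0$.

For $|u|\ge s$, the mean of $1-\cos tu$ over $0\le t\le2/s$ is at least $1/2$. Averaging $N(tx)$ therefore gives
$$\mu\{|\xi\cdot x|\ge s\}\le CK^2\min(1,\Lambda\|x\|/s).$$
Integrate this bound and use $1-\cos u\le2|u|^{1/2}$. For $\|x\|=1$ we obtain
$$\tfrac12\le\int|\xi\cdot x|^{1/2}d\mu\le CK^2\sqrt\Lambda.$$
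Thus $D\le C\Lambda K^4$.

For the converse, take $T$ with $D'\le2D$, and put $\delta=1/800$. The function
$$g(x)=\exp\Big(-\log(1/\delta)\int|Tx|^{1/2}d\mu\Big)$$
is the characteristic function of a stable law, so $\|g\|_A=1$. It is at most $\delta$ for $\|x\|\ge1$, and
$$|g(x)-g(y)|\le C\sqrt{D\|x-y\|}\le\delta+C_1D\|x-y\|.$$
Consequently $g_1(x)=\sup_y\big(g(y)-C_1D\|x-y\|\big)$ lies between $g$ and $g+\delta$. Then $f=(g_1-2\delta)_+/(1-2\delta)$ is a $CD$-bump within $2\delta$ of $g$. Apply Theorem 2.4(iii). □

## 4 An upper bound for permutation-invariant bumps

We first show that it suffices to approximate on a sublevel set of a Poisson exponent.

**Proposition 4.1** *Let $U$ be a real Poisson exponent, $T>0$, $0<\delta<1$ and $0\le f\le1$. Suppose that $f\le\delta$ where $U>T$, and that $|f-g|\le\delta$ where $U\le30T$. Then*
$$a(f,2\delta)\le\big((2+\|g\|_A)/\delta\big)^C.$$

**Proof.** Put $y=e^{-U/(10T)}$ and $\chi=\sum_{j>k/2}\binom kjy^j(1-y)^{k-j}$. Then $0\le\chi\le1$ and $\|\chi\|_A\le3^k$. By Hoeffding's inequality, $1-\chi\le e^{-k/4}$ where $U\le T$, and $\chi\le e^{-k/4}$ where $U>30T$.

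Take $k=\lceil4\log((1+\|g\|_A)/\delta)\rceil$. Then $|f-\chi g|\le2\delta$ on each of the regions $U\le T$, $T<U\le30T$ and $U>30T$. □

A function or norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. A function is *unimodal* if its superlevel sets are convex. Two known facts are needed.

- Suppose that, for each $k$, the sum of the $k$ largest $|z_i|$ is at most the corresponding sum for $x$. Then $z$ lies in the convex hull of the signed permutations of $x$ [12].
- For $B,\ell\ge1$, the function $e^{-s}$ is within $e^{-\ell}$ on $[0,B]$ of a polynomial of degree at most $C\sqrt{(B+\ell)\ell}$ [18, Theorem 4.1].

**Theorem 4.2** *Let $f$ be a symmetric unimodal $\Lambda$-bump for a symmetric norm with cotype 2 constant $\kappa$. For $0<\varepsilon\le1/100$,*
$$c\kappa/\Lambda\le\log w(f,\varepsilon)\le\log n(f,\varepsilon)\le\kappa\,(\Lambda\varepsilon^{-1}\log d)^C.$$

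**Proof.** Only the last inequality remains to be proved. Put $W=\Lambda\varepsilon^{-1}\log d$ and $\eta=\varepsilon/(10\Lambda)$. Let $\lambda(m)$ be the norm of a sum of $m$ distinct coordinate vectors. After a dilation, $\lambda(1)=1$. The cotype inequality for $\lfloor m/u\rfloor$ disjoint blocks of length $u$ gives
$$m/\lambda(m)^2\le2\kappa^2u/\lambda(u)^2\qquad(1\le u\le m\le d).\tag{4.1}$$

*Step 1: a few product functions.* Put $t_j=(1+\eta)^{1-j}$, and let $J$ be least with $t_J\le\eta/d$. Call $j\in\{0,\dots,J\}$ *active* if $t_j\lambda(u)\ge\eta/J$ for some integer $1\le u\le d$, and let $u_j$ be the least such $u$. Thus $u_0=1$.

Let $\theta_j$ equal 0 on $[0,t_{j+1}]$, equal 1 on $[t_j,\infty)$, and be linear in between. Set
$$S_j(x)=\sum_i\theta_j(|x_i|),\qquad m_j(x)=\#\{i:|x_i|\ge t_j\}.$$
Then $m_j\le S_j\le m_{j+1}$. The function $1-\theta_j(|s|)$ is a combination of two triangle functions, which are positive definite. This gives $\|S_j\|_A\le4d/\eta$.

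Let $y(x)\in[0,1]^q$ list the numbers $\exp(-S_j(x)/u)$, for active $j$ and $u=u_j,2u_j,4u_j,\dots\le d$. Both $J$ and $q$ are at most $W^C$.

*Step 2: these functions nearly determine $f$.* We claim that
$$|y(x)-y(x')|_\infty\le\eta/15\quad\Longrightarrow\quad f(x)\ge f(x')-\varepsilon.\tag{4.2}$$
We may assume $\|x'\|<1$. Call $j$ *significant* if it is active and $m_j(x)\ge u_j$. For such $j$, some listed $u$ satisfies $u\le S_j(x)<2u$. If $S_j(x')<S_j(x)/(1+\eta)$, the corresponding entries of $y$ would differ by more than $e^{-2}\eta/2>\eta/15$. Hence
$$m_j(x)\le(1+\eta)\,m_{j+1}(x')\quad\text{for significant }j.\tag{4.3}$$
As $m_1(x')=0$, it follows that $m_0(x)=0$.

Say that coordinate $i$ has level $j\in\{1,\dots,J\}$ if $t_j\le|x_i|<t_{j-1}$. Form $z$ from $x$ by keeping the coordinates with significant levels and setting the others to zero. Each discarded level has norm at most $2\eta/J$. The coordinates below $t_J$ together have norm at most $\eta$. So $\|x-z\|\le3\eta$.

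For $s>0$, apply (4.3) to the largest level among the coordinates with $|z_i|>s$, if there are any. This gives
$$\#\{i:|z_i|>s\}\le(1+\eta)\,\#\{i:|x_i'|>s/(1+\eta)^2\}.$$
The sum of the $k$ largest $|z_i|$ equals $\int_0^\infty\min(k,\#\{i:|z_i|>s\})\,ds$. Therefore $z'=z/(1+\eta)^3$ lies in the convex hull of the signed permutations of $x'$. It follows that $f(z')\ge f(x')$ and $\|z'\|<1$. Finally, $\|x-z'\|\le10\eta$, which proves (4.2).

*Step 3: expansion in exponentials.* Define
$$G(v)=\min\Big(1,\ \inf_{x'}\big(f(x')+15\eta^{-1}|v-y(x')|_\infty\big)\Big).$$
This function is $15/\eta$-Lipschitz. By (4.2), used in both directions, $|f-G\circ y|\le\varepsilon$.

The tensor Bernstein polynomial of $G$, of degree $p$ in each variable, has error at most $15\eta^{-1}\sqrt{q/p}$ on $[0,1]^q$. Its absolute coefficients sum to at most $3^{pq}$. So for some $p\le W^C$,
$$\Big\|f-\sum_\alpha c_\alpha e^{-Z_\alpha}\Big\|_{\sup}\le2\varepsilon,\qquad\sum_\alpha|c_\alpha|\le3^{pq}.\tag{4.4}$$
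Here $Z_\alpha=\sum\alpha_{j,u}S_j/u$ with $0\le\alpha_{j,u}\le p$. In particular, $\|Z_\alpha\|_A\le4pqd/\eta$.

*Step 4: localization.* Consider the Poisson exponent
$$U(x)=\sum_{j\text{ active}}u_j^{-1}\sum_i\big(1-e^{-x_i^2/t_j^2}\big).$$
Since $\theta_j(|s|)\le5(1-e^{-s^2/t_j^2})$, we have $0\le Z_\alpha\le10pU$.

If $\|x\|\le1$, the $m$-th largest $|x_i|$ is at most $1/\lambda(m)$. By (4.1) and the definition of $u_j$,
$$\sum_i\min(1,x_i^2/t_j^2)\le u_j+\sum_{m>u_j}\frac1{t_j^2\lambda(m)^2}\le u_j\big(1+2\kappa^2J^2\eta^{-2}\log d\big).$$
Hence $U\le T:=\kappa^2W^C$ on the support of $f$.

In (4.4), replace $e^{-s}$ by a polynomial approximating it within $\varepsilon3^{-pq}$ on $[0,300pT]$. Degree $k\le\kappa W^C$ suffices. This polynomial is bounded by 2 on $[0,1]$, so its absolute coefficients sum to at most $C^{k+1}$.

We obtain a function $g$ with $\log\|g\|_A\le\kappa W^C$ and $|f-g|\le3\varepsilon$ where $U\le30T$. Carry out this construction with $\varepsilon/24$ in place of $\varepsilon$. Then apply Proposition 4.1 and Theorem 2.4(iii), with Euclidean Lipschitz constant $\Lambda\sqrt d$ and $R=\sqrt d$. □

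## 5 Exact order for product functions

For products, the logarithmic gap can be closed, simultaneously in the dimension and the accuracy. For $u(s)=\int e^{i\xi s}d\mu(\xi)$ on $\mathbb R$, put
$$\|u\|_*=\int(1+|\xi|)^2d|\mu|.$$
This is a Banach algebra norm. In this section $U(x)=\sum_j(1-e^{-x_j^2})$.

**Proposition 5.1** *Let $\ell_1,\dots,\ell_d$ be complex functions with $\ell_j(0)=\ell_j'(0)=0$ and $\|\ell_j\|_*\le\tau$. For $T>0$ and $0<\delta<1$, some function $g$ is within $\delta$ of $\exp\sum\ell_j(x_j)$ on $\{U\le30T\}$ and satisfies*
$$\log\|g\|_A\le C\big(1+\tau T+\log(1/\delta)\big).$$

**Proof.** Write $\ell_j(s)=\tau\int(e^{i\xi s}-1)\,d(\mu'+i\mu'')$, where $\mu',\mu''$ are real measures with first moment zero. Let $\nu$ be the sum of $|\mu'+i\mu''|$ and its reflection. The measures $\nu+\mu'$, $\nu+\mu''$ and $\nu$ are positive, have first moment zero, and integrate $(1+|\xi|)^2$ to at most 3. Their Poisson exponents $N_{j1},N_{j2},N_{j3}$ therefore satisfy
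$$|N_{jk}(s)|\le6\min(1,s^2)\le10(1-e^{-s^2}),$$
and $\ell_j=-\tau\big(N_{j1}+iN_{j2}-(1+i)N_{j3}\big)$.

Put $y_k(x)=\exp\big(-\sum_jN_{jk}(x_j)/(3000T)\big)$, so that $\|y_k\|_A=1$. On $\{U\le30T\}$ we have $|y_k-1|\le1/8$ and, with principal branches,
$$\exp\sum_j\ell_j(x_j)=y_1^{\gamma_1}y_2^{\gamma_2}y_3^{\gamma_3},\qquad|\gamma_k|\le C\tau T.$$

By Cauchy's estimate on $|y-1|=1/2$, the $l$-th Taylor coefficient of $y^\gamma$ at 1 is at most $2^le^{|\gamma|}$ in modulus. So the Taylor polynomial of degree $m$, evaluated at $y_k$, has Wiener norm at most $2\cdot4^me^{|\gamma|}$. Its error on $\{U\le30T\}$ is at most $4^{-m}e^{|\gamma|}$. Multiply the three polynomials, with $m=\lceil C(1+\tau T+\log(1/\delta))\rceil$. □

Fix $\Gamma\ge1$. Call $f(x)=\prod_j\varphi_j(x_j)$ a *$\Gamma$-product* if every factor satisfies
$$0\le\varphi_j\le1,\qquad\varphi_j(0)=1,\qquad\|\varphi_j\|_*\le\Gamma,\qquad|s|\,\varphi_j(s)\le\Gamma.$$
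The factors need not be equal, even or unimodal. For $0<\delta<1$, define
$$\rho(\delta)^2=\max\Big\{\sum_j\min(1,x_j^2):f(x)\ge\delta\Big\}.$$

We will use the inequality
$$\rho(\delta^2)^2\le4\rho(\delta)^2+3.\tag{5.1}$$
To see it, let $f(x)\ge\delta^2$. At most three factors are below $\sqrt\delta$. Collect the others into groups, closing a group as soon as its product falls below $\sqrt\delta$. There are at most four groups, and each has product at least $\delta$.

**Theorem 5.2** *For every $\Gamma$-product $f$ and every $0<\varepsilon\le1/100$,*
$$\log w(f,\varepsilon)\asymp\log n(f,\varepsilon)\asymp\log\frac d\varepsilon+\rho(\varepsilon)\sqrt{\log\frac1\varepsilon},$$
*with constants depending only on $\Gamma$.*

**Proof.** Constants in this proof may depend on $\Gamma$. Put $L=\log(1/\varepsilon)$. Theorem 2.4 applies at each accuracy $\delta\le1/100$, with $\Lambda=\Gamma\sqrt d$ and $R=\Gamma\sqrt d/\delta$.

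*Upper bound.* Put
$$\delta=\varepsilon^2,\qquad T=\rho(\delta)^2+L,\qquad\tau=\frac{\sqrt{L/T}}{4\Gamma},\qquad\psi_j=1-\varphi_j.$$
The polynomial $p_x(z)=\prod_j(1-z\psi_j(x_j))$ satisfies $p_x(1)=f(x)$. It has modulus at most 1 on the disc $|z-1|\le1$, because each factor is a convex combination of 1 and $1-z$.

Let $I$ be the boundary arc $\{1-e^{i\theta}:|\theta|\le\tau\}$. Take an outer function $h$ on the disc whose boundary modulus is $\delta e^{2\pi L/\tau}$ on $I$ and $\delta$ elsewhere. The boundary mean of $\log|h|$ is zero, so we may normalize $h(1)=1$.

Now $f(x)$ is the boundary mean of $p_xh$, and the complement of $I$ contributes at most $\delta$. The polynomials $p_x$ are equicontinuous on $I$. Discretizing the integral over $I$ gives a finite sum with
$$\sup_x\Big|f(x)-\sum_kc_kp_x(z_k)\Big|\le2\delta,\qquad|z_k|\le\tau,\qquad\sum_k|c_k|\le e^{2\pi L/\tau}.$$

Since $\|z_k\psi_j\|_*\le2\Gamma\tau\le1/2$, the function $\ell_j=\log(1-z_k\psi_j)$ has $\|\ell_j\|_*\le4\Gamma\tau$. Also $\ell_j(0)=\ell_j'(0)=0$, because $\varphi_j$ has a maximum at 0.

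Apply Proposition 5.1 to each $p_x(z_k)$, with accuracy $\delta e^{-2\pi L/\tau}$. We obtain $g$ with $|f-g|\le3\delta$ on $\{U\le30T\}$ and
$$\log\|g\|_A\le C(\tau T+L/\tau)\le C\sqrt{LT}.$$
Where $U>T$, we have $f<\delta$. Proposition 4.1 and Theorem 2.4(iii) now give
$$\log n(f,24\varepsilon^2)\le C\big(\log(d/\varepsilon)+\sqrt{LT}\big).$$
As $24\varepsilon^2\le\varepsilon$, the upper bound follows from (5.1).

*Lower bound.* Write $w=w(f,\varepsilon)$. By Theorem 2.4, each of $\log(d/\varepsilon)$, $K(f,4\varepsilon)$ and $K(f,1/25)$ is at most $C\log w$. It remains to prove $\rho(\varepsilon)\sqrt L\le C\log w$.

Take a point $x$ with all $|x_j|\le2\Gamma$. For $x_j\ne0$, put $M_j=\lceil2\Gamma/|x_j|\rceil$. Let $X_t$ have independent coordinates $\zeta_{M_j}(t)x_j$, with zero coordinates where $x_j=0$. This analytic family takes values in $[-4\Gamma,4\Gamma]^d$. Since $\varphi_j(\pm M_jx_j)\le1/2$,
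$$\mathbb Ef(X_t)=\alpha H(t),\qquad H(t)=\prod_j(1-tu_j),\qquad\frac{x_j^2}{128\Gamma^2}\le u_j\le\frac12,$$
where
$$\alpha=\prod_j\frac{1+\varphi_j(x_j)}2\ge\sqrt{f(x)}.$$
Put $B=\sum u_j$, so that $B\ge c|x|^2$.

Suppose first that $\varepsilon>10^{-8}$. Choose $x$ attaining $\rho(0.81)$; its coordinates are at most $2\Gamma$ in modulus. Then $\alpha\ge0.9$ and $H(t)\le e^{-Bt}$. Proposition 3.1(ii) gives $\rho(0.81)\le C\log w$. Seven applications of (5.1) finish this case, since $L$ is bounded.

Now let $\varepsilon\le10^{-8}$, and choose $x$ attaining $\rho(\varepsilon)$. At most $2L$ of its coordinates exceed $2\Gamma$ in modulus. Replace these by zero. Then
$$\alpha\ge\sqrt\varepsilon,\qquad\rho(\varepsilon)^2\le2L+CB.$$
If $B\le L$ we are done, so assume $B>L$ and put $k=\lfloor L/10\rfloor$.

The sum of $u_{j_1}\cdots u_{j_k}$ over ordered tuples of distinct indices is at least $(B-k/2)^k$. Hence, on $[0,k/B]$,
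$$(-1)^kH^{(k)}(t)\ge(B-k/2)^kH(t)\ge(B/2)^ke^{-2k}.$$
So the $k$-th difference of $H$ at 0, with step $1/B$, has modulus at least $15^{-k}$.

By Proposition 3.1(i), $H$ is within $8\sqrt\varepsilon$ on $[0,1/2]$ of a polynomial $P$ of degree at most $K=K(f,4\varepsilon)$. Since $L\ge18$, we have $2^k\cdot8\sqrt\varepsilon\le\frac1215^{-k}$. Taking the $k$-th difference of $P$ and using (3.1), we get
$$\tfrac12\,15^{-k}\le2\Big(\frac{4eK^2}{kB}\Big)^k.$$
Thus $K^2\ge ckB\ge cL\rho(\varepsilon)^2$, as required. □

For perceptrons, the result does not depend on the domain being unbounded.

**Corollary 5.3** *The estimate of $\log n(f,\varepsilon)$ in Theorem 5.2 remains true when the error is measured only on $\Omega=[-5\Gamma,5\Gamma]^d$.*

**Proof.** Only the lower bound needs proof. Let a network with $n$ units be within $\varepsilon$ of $f$ on $\Omega$. Almost everywhere on $\Omega$, it equals
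$$g=c_0+\sum_jc_j\vartheta(e_j\cdot x+b_j),$$
with at most $n$ distinct hyperplanes, all meeting the interior of $\Omega$. Continuity of $f$ forces $|c_j|\le2\varepsilon$. So $|f-g|\le4n$ on $\mathbb R^d$. Since $f\le1/5$ on $\partial\Omega$, the argument for Theorem 2.4(i) gives $n\ge\max(d,c/\varepsilon)$.

Apply the operator $S$ from that theorem, now with $\sigma=\varepsilon/(4\Gamma dn)$. Then $\mathbb P(|\sigma G|>1)\le\varepsilon/(4n)$, so $|f-Sg|\le4\varepsilon$ on $[-4\Gamma,4\Gamma]^d$. By (2.1), $\|Sg\|_A\le(dn/\varepsilon)^C$, with $C$ depending on $\Gamma$. The lower bound above uses approximation only on this smaller cube, so its proof applies to $Sg$. □

## 6 The Gaussian among tensor powers

Write $\varphi^{\otimes d}(x)=\prod_j\varphi(x_j)$. Constants in this section may depend on $\varphi$. We first determine the exponential growth rate of variation itself.

**Theorem 6.1** *For a real Schwartz function $\varphi$ with $\varphi(0)=1$,*
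$$c\,\|\varphi\|_A^d/\log d\le\|\varphi^{\otimes d}\|_{H_d}\le Cd^3\|\varphi\|_A^d.$$
*So variation grows at most polynomially if $\varphi$ is positive definite, and exponentially otherwise.*

**Proof.** The Fourier density $F$ of $\varphi^{\otimes d}$ is a product. For the upper bound, use Proposition 2.2 with the estimates
$$|\xi|\le\sum_j|\xi_j|,\qquad|\xi|^{-1}\le(\xi_1^2+\xi_2^2)^{-1/2},$$
$$|\partial_rF|\le\sum_j|\partial_jF|,\qquad|\partial_r^2F|\le\sum_{j,k}|\partial_j\partial_kF|.$$

For the lower bound, apply the multiplier
$$m(\xi)=e^{-|\xi|^2/2d^2}-e^{-d^2|\xi|^2/2},$$
which acts by convolution with a finite measure. By Frullani's integral, it maps each element of $H_d$ to a function of Wiener norm $(2/\pi)\log d$. Wiener norm balls are closed under uniform limits, so
$$\int|F|\,m\le(2/\pi)\log d\,\|\varphi^{\otimes d}\|_{H_d}.$$
Under the probability density $|F|/\|\varphi\|_A^d$, the coordinates are independent and identically distributed. The law of large numbers gives $m\to1$ in probability, which proves the lower bound.

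Finally, $\|\varphi\|_A\ge\varphi(0)=1$, with equality exactly when the Fourier density of $\varphi$ is nonnegative. □

Network size follows a different rule.

**Corollary 6.2** *Let $0<\varepsilon\le1/100$ and $L=\log(1/\varepsilon)$.*

(i) *Let $\varphi$ be a Schwartz function with $0\le\varphi\le\varphi(0)=1$. If 0 is its only global maximum point and $\varphi''(0)<0$, then $n(\varphi^{\otimes d},\varepsilon)\le(d/\varepsilon)^C$. Otherwise, $w(\varphi^{\otimes d},\varepsilon)\ge\exp(cd^{1/4})$.*

(ii) *For $2\le p<\infty$ and $f(x)=\exp(-\sum|x_j|^p)$,*
$$\log w(f,\varepsilon)\asymp\log n(f,\varepsilon)\asymp\log d+L\,(1+d/L)^{1/2-1/p}.$$

**Proof.** In the first case of (i), $1-\varphi(s)\ge c\min(1,s^2)$, so $\rho(\varepsilon)^2\le CL$. A second maximum point gives $\rho(\varepsilon)^2\ge cd$. If $\varphi''(0)=0$, then $1-\varphi(s)\le Cs^4$, and taking all $x_j=cd^{-1/4}$ gives $\rho(\varepsilon)^2\ge c\sqrt d$.

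In (ii), the Fourier transform of $e^{-|s|^p}$ is Gaussian for $p=2$ and is $O(|\xi|^{-1-p})$ for $p>2$. So $f$ is a $\Gamma$-product, with $\Gamma$ depending on $p$. Hölder's inequality gives $\rho(\varepsilon)^2=\min(d,d^{1-2/p}L^{2/p})$. Apply Theorem 5.2. □

For example, $\varphi(s)=\exp(-s^2-s^4)$ is not positive definite, since $\varphi^{(4)}(0)<0$. Its tensor powers have exponentially large variation, yet they admit networks of size polynomial in $d/\varepsilon$. Removing the term $s^2$ raises the size, at fixed accuracy, to $\exp(\Theta(d^{1/4}))$.

## 7 Discussion

The Gaussian has two separate advantages. Positive definiteness accounts for its small variation. Its single nondegenerate peak is already enough for small networks, and this property is shared by many functions of exponentially large variation.

Theorem 5.2 is sharp within a constant factor in the exponent, whereas Theorem 4.2 leaves a power of $\Lambda\varepsilon^{-1}\log d$. For symmetric unimodal bumps with bounded cotype constant, it therefore gives quasi-polynomial size, which may not be optimal. We also do not know the best power of the logarithm in Theorem 3.3.

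The upper bound for products uses nonnegativity of the factors. For factors that change sign, Theorem 6.1 determines the exponential growth rate of variation, but network size is not determined here.

All errors in this paper are uniform. On bounded domains, the lower bound for products was proved for Heaviside units only. Its extension to arbitrary activation functions, and the corresponding orders for mean-square error under a fixed measure, are left open.
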